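# Minimax Regret and the Cost of Fast Clustering in Regular, Separated Rich-Observation MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rich-observation Markov decision process (ROMDP), each of $Y$ observations is emitted by exactly one of a few hidden states. Azizzadenesheli, Lazaric and Anandkumar bounded the regret in such models by the regret bound of an oracle that knows this mapping, plus a term that does not grow with the horizon. We determine how small this term can be for regular, $\gamma$-separated models. *Regular* means that cluster sizes and transition probabilities are within a fixed, sufficiently large factor of uniform. *Separated* means that any two hidden states differ by $\gamma\le1/8$ in their rewards, outgoing transitions or incoming transitions, for some unknown choice of actions. With $Y\ge32$, $A\ge3$ actions and $N\ge\max\{Y,A\}$ steps, the minimax regret is, up to logarithmic factors,

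$$
\sqrt{AN}+\min\Big\{\sqrt{YN},\ \ \frac{Y}{\gamma^2}+\frac{YA^{1/3}}{\gamma^{4/3}}+\frac{A\sqrt Y}{\gamma^2}\Big\}.
$$

For fixed $\gamma$ and $A\le Y^{3/4}$, the unknown mapping therefore costs $\widetilde\Theta(YA^{1/3})$. In this regime the shortest time in which it can be recovered is $\widetilde\Theta(Y\sqrt A)$, and every learner that recovers it so quickly has worst-case regret of that larger order. The lower bounds use at most four hidden states and hold for all adaptive algorithms.

## 1 Introduction

A reinforcement learning (RL) agent pays for information by taking poor actions, and its regret measures the total payment. Without structure, this payment grows with the number of observable states. When many observations share a hidden state, the agent can hope to pay once for discovering the grouping and then learn at the rate of the small hidden model.

Azizzadenesheli et al. (2016) developed this idea for ergodic ROMDPs whose transition matrices have full rank. Their algorithm SL-UCRL has the regret bound of UCRL2 on the hidden MDP, plus an additive term. For fixed gaps and nearly uniform emissions, that term is of order $AY^2$. The gap in their bound is a minimum over actions, so it requires *every* action to tell the hidden states apart. We ask what the additive term must be when the hidden states can be told apart, but the learner has to find out which actions do so.

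**Contributions.** We determine the minimax regret of regular, separated ROMDPs (Asms. 1 and 2) as a function of $Y$, $A$, $N$ and $\gamma$. The bounds match up to logarithms and powers of the regularity constant, which also bounds the number of hidden states (Cor. 1).

The answer comes from a trade-off between time and exploration, which we describe for fixed $\gamma$ and $A\le Y^{3/4}$. After $Yd$ steps, each observation has occurred about $d$ times. To notice that an action behaves differently at different observations, the learner repeats it at one observation and counts coincidences among the successors. Playing it $m$ times, in blocks of $d$, gives about $md$ pairs to compare, and about $Y$ pairs are needed. Testing all actions thus costs $AY/d$, so *exploration becomes cheaper when it is spread over a longer time*. Meanwhile, acting without the mapping costs $Y\sqrt d$. The two costs balance at $d=A^{2/3}$, where both equal $YA^{1/3}$.

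We prove that no adaptive strategy improves on this calculation by more than logarithmic factors (Thms. 1 and 3). The main tool is a second-moment bound for adaptive sampling with a cap on repetitions (Lemma 1). We also give algorithms that attain these rates (Thms. 2 and 4).

**Related work.** The closest result is that of van Vuren et al. (2025). They study regular episodic block MDPs with known rewards, under an identifiability condition for uniformly random actions. For a fixed episode length and number of hidden states, they obtain an additive term $\widetilde O(YA)$ and a lower bound $\Omega(\sqrt{AN}+Y)$. This settles the dependence on $Y$ but leaves a factor $A$ open. Their clustering step comes from Jedra et al. (2023), who analyze decoding as $Y\to\infty$ with $A$ and the hidden dynamics fixed. We use the average-reward protocol of Azizzadenesheli et al. and allow the informative actions to be rare.

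Regret of order $\sqrt{YN}$ caused by an unknown mapping is familiar. See Lee et al. (2023) for context-lumpable bandits and Kandemir and Çelikok (2026) for episodic block MDPs. Lee et al. and Lu and Zhang (2026) obtain regret $\widetilde O(\sqrt{(Y+A)N})$ in bandits with boundedly many clusters. Our auxiliary Alg. 2 places their ideas inside value iteration. In particular, it borrows the baselines, early stopping and shared candidate actions of Lu and Zhang.

Our notion of separation is a quantitative version of the identifiability condition of Jedra et al. (2023), and of the kinematic distinction between states in Misra et al. (2020). Collision statistics come from distribution testing (Batu et al., 2000; Levi et al., 2013). Our hard family uses the paired signs of Paninski (2008) and contains a bipartite block model (Florescu and Perkins, 2016). For a sampling plan fixed in advance, Lemma 1 is a standard calculation. Its content is that the bound survives adaptivity.

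## 2 Rich Observation MDPs

A ROMDP has hidden states $\mathcal X$, observations $\mathcal Y$ and actions $\mathcal A$, of sizes $X$, $Y$ and $A$. Action $a$ in state $x$ gives a reward in $[0,1]$ with mean $r(x,a)$ and, independently, a next state drawn from $T(\cdot|x,a)$. The law of the reward depends only on $(x,a)$. State $x$ emits an observation from $O(\cdot|x)$. The supports $\mathcal Y_x$ of these distributions, called *clusters*, partition $\mathcal Y$. Writing $x_y$ for the state that emits $y$, the observations form an MDP with

$$
P(y'|y,a)=T(x_{y'}|x_y,a)\,O(y'|x_{y'}),\qquad r(y,a)=r(x_y,a).
$$

The learner follows a single trajectory from an arbitrary initial distribution. Its regret is $\mathrm{Reg}_N=N\rho^*-\sum_{t\le N}r_t$, where $\rho^*$ is the optimal average reward. We write $D_{\mathcal X}$ for the larger of $1$ and the diameter of the hidden MDP, and $\mathrm{sp}(f)=\max f-\min f$.

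## 3 Learning the Hidden Mapping

Fix an integer $\kappa\ge2$ and $\gamma\in(0,1]$.

**Assumption 1 (Regularity).** Every cluster has at least $Y/\kappa$ observations, and $\frac1{\kappa Y}\le P(y'|y,a)\le\frac\kappa Y$ for all $y,a,y'$.

It follows that $X\le\kappa$, that $T(x'|x,a)\ge\kappa^{-2}$, and that $D_{\mathcal X}\le\kappa^2$. In particular, every policy is ergodic.

**Assumption 2 (Separation).** Any two hidden states $x\ne x'$ satisfy at least one of the following.

(a) For some action $a$, either $|r(x,a)-r(x',a)|\ge\gamma$ or $\|T(\cdot|x,a)-T(\cdot|x',a)\|_1\ge\gamma$.

(b) For some $(x_0,a_0)$ and $(x_1,a_1)$,
$$\Big|\log\frac{T(x|x_0,a_0)}{T(x|x_1,a_1)}-\log\frac{T(x'|x_0,a_0)}{T(x'|x_1,a_1)}\Big|\ge\gamma .$$

Two states that violate this for every $\gamma>0$ can be merged without changing $P$ or $r$. Thus Asm. 2 is identifiability of the clusters, with a margin.

Let $\mathcal M$ be the class of ROMDPs satisfying both assumptions. The learner knows $Y,A,\kappa,\gamma$, but not $X$. The notations $\widetilde O$ and $\widetilde\Theta$ hide polynomials in $\kappa$ and $\log(2YA/(\gamma\delta))$, where $\delta$ is the failure probability. They hide powers of $\log N$ only when $N$ appears in their argument. The letters $c,c_0,C$ denote positive absolute constants. All lower bounds assume

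$$
\kappa\ge8,\qquad\gamma\le1/8,\qquad Y\ge32,\qquad A\ge3. \tag{1}
$$

**A hard family.** Let $n=\lfloor Y/4\rfloor$ and $\theta=4\gamma$. We take $Y=4n$ here and treat other values in App. C. An observation is a triple $y=(i,u,v)\in[n]\times\{\pm1\}^2$, and $i$ is its *group*. Given $\beta,\xi,\omega\in\{\pm1\}^n$, its hidden state is $(b,s)\in\{\pm1\}^2$, where

$$
b(y)=u\beta_i,\qquad s(y)=\begin{cases}v\xi_i&\text{if }b(y)=1\quad\text{(a sender)},\\ v\omega_i&\text{if }b(y)=-1\quad\text{(a receiver)}.\end{cases}
$$

Each of the four hidden states emits uniformly on its $n$ observations.

Two actions are named $\pm1$. They give Bernoulli rewards with mean $\frac12+\Delta ab$, where $0\le\Delta\le\frac14$. The other $A-2$ actions are *probes* and give reward zero. A single probe $a^\circ$ affects the dynamics:

$$
T(b',s'\,|\,b,s,a)=\tfrac14\big(1+\theta ss'\,\mathbb I\{a=a^\circ,\ b=1,\ b'=-1\}\big). \tag{2}
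$$

Under $a^\circ$, the row of each sender state is at $\ell_1$ distance at least $\theta/2=2\gamma$ from every other row. The two receiver states satisfy (b) with margin $\log\frac{1+\theta}{1-\theta}\ge8\gamma$. Hence the model belongs to $\mathcal M$.

The learner needs $b$ to earn reward. But the transitions carry information about $b$ only through the signs $s$, and rewards say nothing about those signs. We show that $a^\circ$ is hard to find even when $b$ is known.

Let $\mathbb P_a$ be the law of the interaction when $a^\circ=a$ and $\beta,\xi,\omega,y_1$ are independent and uniform. Let $\mathbb P_0$ be the same law with $\theta=0$. The likelihood ratio between them is controlled by the following lemma.

**Lemma 1 (Adaptive sampling with a cap).** *Let $(\mathcal F_t)_{0\le t\le N}$ be a filtration. At step $t$, on the basis of $\mathcal F_{t-1}$, a player either passes or picks a row $i_t\in[n]$. It picks at most $m$ times in total, and each row at most $d$ times. A pick yields an $\mathcal F_t$-measurable pair $(j_t,z_t)\in[n]\times[-1,1]$, where $j_t$ is uniform given $\mathcal F_{t-1}$ and $\mathbb E[z_t|\mathcal F_{t-1},j_t]=0$. Put*

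$$
\Lambda=4^{-n}\sum_{\xi,\omega\in\{\pm1\}^n}\ \prod_{\text{picks }t}(1+\theta z_t\xi_{i_t}\omega_{j_t}).
$$

*If $2\theta^4dm<n$, then $\mathbb E\Lambda^2\le(1-2\theta^4dm/n)^{-1/2}$.*

In the ROMDP, let $\mathcal F_t$ be generated by $\beta$, the learner's random seed, and the history up to and including $y_{t+1}$. For a sufficiently small $c_0$, define

$$
B(N)=c_0\max\Big\{\frac{A\sqrt n}{\theta^2},\ \frac{An^2}{\theta^4(N+n\log n)}\Big\}.
$$

**Lemma 2.** *Fix a learner and a stopping time $\tau\le N$ such that at most $B(N)$ probes are played in steps $1,\dots,\tau$. There is a probe $a$ such that $\mathbb P_a(\mathcal E)\ge\mathbb P_0(\mathcal E)-\frac1{32}$ for every $\mathcal E\in\mathcal F_\tau$.*

**Theorem 1 (Cost of a deadline).** *Assume (1). Suppose that, on every model in $\mathcal M$, an algorithm returns the exact clusters after $N$ steps with probability at least $3/4$. Then on some model in $\mathcal M$,*

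$$
\mathbb E\,\mathrm{Reg}_N\ge c\Big(\frac{AY^2}{\gamma^4(N+Y\log Y)}+\frac{A\sqrt Y}{\gamma^2}\Big).
$$

*Moreover, $N\ge c\,\gamma^{-2}\big(Y\sqrt A/\log Y+A\sqrt Y\big)$.*

**Screening and spectral splitting.** We now describe a matching procedure. It collects data through *requests*: a request $(y,a)$ waits until $y$ occurs and then plays $a$. Its outcome is the next observation together with a bit that equals $1$ with probability $r_t$. The law $Q_{y,a}$ of the outcome has $2Y$ entries, each at most $\kappa/Y$, and depends on $y$ only through $x_y$.

Call a partition $\mathcal S$ of $\mathcal Y$ *valid* if each cell is a union of clusters. For $S\subseteq\mathcal Y$, let $p_{S,a}=|S|^{-1}\sum_{y\in S}P(\cdot|y,a)$. Fix any action $\bar a$ and put $\nu=p_{\mathcal Y,\bar a}$. For an action $a$ and cells $S,S'$, define the *scores*

$$
H(a)=Y\,\mathbb E\|Q_{y,a}-Q_{y',a}\|_2^2,\qquad H(a,S,S')=Y\,\|p_{S,a}(\cdot|S')-\nu(\cdot|S')\|_2^2 .
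$$

Here $y$ is uniform on $\mathcal Y$, $y'$ is uniform on the cell of $y$, and $(\cdot|S')$ denotes conditioning on $S'$. Set $\eta=\gamma^2/(128\kappa^{11})$ and $\epsilon=\sqrt\eta/(30\kappa^7)$.

**Lemma 3.** *Under Asms. 1 and 2, if a valid partition is not the exact clustering, then some score is at least $\eta$.*

> **Algorithm 1 (Screen and split).** The input is an integer $d\ge1$. Serve requests on even steps only. Start from $\mathcal S=\{\mathcal Y\}$ and repeat $\kappa$ times, with the sample sizes given in App. E.
>
> 1. Estimate all scores by counting collisions, using blocks of $d$ samples for the scores $H(a)$. Select the largest estimate.
> 2. If $H(a)$ is selected, estimate the matrix $Q$ with rows $Q_{y,a}$. Subtract from each estimated row the mean estimated row of its cell, take a top right singular vector $\phi$ of unit length, and let $f=\sqrt Y\,Q\phi$. If $H(a,S,S')$ is selected, let $f=\log(p_{S,a}/\nu)$.
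> 3. From fresh samples, estimate every $f(y)$ to accuracy $\epsilon$. Sort each cell by these estimates, and cut it wherever consecutive estimates differ by more than $2\epsilon$.

**Theorem 2.** *Under Asms. 1 and 2, let*
$$E_d=\frac Y{\gamma^2}+Ad+\frac{AY}{d\gamma^4}.$$
*Alg. 1 chooses the action on $\widetilde O(E_d)$ steps. Whatever is played on the other steps, with probability at least $1-\delta$ it returns the exact clusters within $\widetilde O(E_d+Yd)$ steps.*

**Remark.** Taking $d=\lceil\sqrt{\min\{A,Y\}}/\gamma^2\rceil$ and using Thm. 1 shows that, under (1), the optimal time to clustering is $\widetilde\Theta((Y\sqrt A+A\sqrt Y)/\gamma^2)$. Uniformly random actions need $\Omega(YA/\gamma^2)$ steps (App. C).

The gap condition of Azizzadenesheli et al. makes every action separate every pair of states. On regular models satisfying it, Alg. 1 can be run with a single action, and it finishes in $\widetilde O(Y/\gamma^2)$ steps.

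## 4 RL in ROMDPs

A learner that only wants reward is free to ignore the clusters. The next theorem accounts for this option. Let $R_N^*=\inf\sup_{M\in\mathcal M}\mathbb E\,\mathrm{Reg}_N$, where the infimum is over all algorithms, which may know $N$.

**Theorem 3 (Lower bound).** *Assume (1) and $N\ge\max\{Y,A\}$. Then*

$$
R^*_N\ge c\Big(\sqrt{AN}+\min\Big\{\sqrt{YN},\ \frac Y{\gamma^2}+Y\Big(\frac{A}{\gamma^4\log Y}\Big)^{1/3}+\frac{A\sqrt Y}{\gamma^2}\Big\}\Big).
$$

*This bound and Thm. 1 remain true when $\mathcal M$ is restricted to models with at most four hidden states in which every action has a full-rank transition matrix.*

The lower bounds thus apply under the ergodicity and rank assumptions of SL-UCRL.

**Acting before the mapping is known.** To match Thm. 3, we need to control the regret while Alg. 1 waits for observations to recur. Write $PV(y,a)=\sum_{y'}P(y'|y,a)V(y')$ and $\mathcal TV(y)=\max_a[r(y,a)+PV(y,a)]$. Under Asm. 1 there is a bias function $h$ with $\mathcal Th=h+\rho^*$ (App. F). Define

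$$
\mathrm{gap}(y,a)=\rho^*+h(y)-r(y,a)-Ph(y,a)\ge0 .
$$

Fix a horizon $N$ and let $L=\lceil C\log(2\kappa YAN/\delta)\rceil$. Given a function $V$ and an accuracy $\alpha$, a *trial* of $(y,a)$ with threshold $w$ repeatedly requests $(y,a)$ and records $r_t+V(y_{t+1})$. After $k$ samples, let $\hat q_k$ be their mean and let $b_k=3\kappa\sqrt{L/k}$. The trial stops when $b_k\le\alpha$ or $\hat q_k+b_k<w$, and returns $\ell=\hat q_k-b_k$.

The algorithm maintains a value $w(y)$ and an action $\pi'(y)$ at each observation. To *broadcast* an action $a$ is to run a trial of $(y,a)$ with threshold $w(y)$ at every $y$. Whenever the result satisfies $\ell>w(y)$, we set $(w(y),\pi'(y))=(\ell,a)$.

> **Algorithm 2 (Control without clustering).** Initialize $\varepsilon=\kappa$, $V=0$, $\pi\equiv\bar a$ and $\mathcal C=\{\bar a\}$. Serve requests on odd steps only, and follow $\pi$ whenever no request is served. While $\varepsilon\ge\sqrt{(Y+A)/N}$, run the following epoch with $\alpha=\varepsilon/(20\kappa)$.
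>
> 1. Set $\pi'=\pi$. At every $y$, let $w(y)$ be the result of a trial of $(y,\pi(y))$ with threshold $-\infty$. Then broadcast each action in $\mathcal C$.
> 2. For each action $a$, draw $\kappa L$ uniform observations $y$. Run a trial of each such $(y,a)$ with threshold $w(y)$, and store the record $(y,a,\ell)$.
> 3. Repeat $\kappa$ times: select a record maximizing $\ell-w(y)$, add its action to $\mathcal C$, and broadcast that action.
> 4. Set $V=w$, $\pi=\pi'$ and $\varepsilon\leftarrow(1-\frac1{2\kappa})\varepsilon$.

**Lemma 4.** *Under Asm. 1, with probability at least $1-\delta$, the gaps of the actions chosen by Alg. 2 in the first $N$ steps sum to $\widetilde O(\sqrt{(Y+A)N})$. This holds even if another procedure takes over any of the even steps.*

**The complete algorithm.** Put

$$
\Gamma=\frac Y{\gamma^2}+\frac{YA^{1/3}}{\gamma^{4/3}}+\frac{A\sqrt Y}{\gamma^2},\qquad d=\Big\lceil\min\Big\{\Big(\frac A{\gamma^4}\Big)^{2/3},\frac{\sqrt Y}{\gamma^2}\Big\}\Big\rceil .
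$$

Let $N_0$ be the time bound of Thm. 2 for this $d$. For $N_0$ steps, run Alg. 1 and give all the steps it does not use to Alg. 2, with horizon $N_0$. Then run UCRL2 (Jaksch et al., 2010) on the resulting cells. Each component uses confidence parameter $\delta/4$.

**Theorem 4 (Upper bound).** *Under Asms. 1 and 2, for each $N$, with probability at least $1-\delta$ the complete algorithm satisfies*

$$
\mathrm{Reg}_N\le34D_{\mathcal X}X\sqrt{AN\log(4N/\delta)}+\widetilde O(\Gamma).
$$

*Neither the algorithm nor the second term depends on $N$.*

**Corollary 1.** *Assume (1) and $N\ge\max\{Y,A\}$. Then $R_N^*=\widetilde\Theta\big(\sqrt{AN}+\min\{\sqrt{YN},\Gamma\}\big)$.*

**Remark.** Fix $\kappa$ and $\gamma$ as in (1), and let $A\le Y^{3/4}$. The minimax regret has three regimes, up to logarithms.

| Horizon | Minimax regret |
|---|---|
| $Y\le N\le YA^{2/3}$ | $\sqrt{YN}$ |
| $YA^{2/3}\le N\le Y^2A^{-1/3}$ | $YA^{1/3}$ |
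| $N\ge Y^2A^{-1/3}$ | $\sqrt{AN}$ |

At $N=YA^{2/3}$, the oracle term $\sqrt{AN}$ is at most $Y^{7/8}A^{1/3}$. It therefore cannot absorb the lower bound, and the additive term of Thm. 4 is optimal up to logarithms. By Thm. 1, a learner with this optimal regret over every initial period cannot guarantee the clusters much before time $YA^{2/3}$, although they could be found by time $\widetilde O(Y\sqrt A)$.

## 5 Conclusion

For regular, separated ROMDPs, we determined the price of an unknown mapping in terms of $Y$, $A$, $N$ and $\gamma$. When informative actions are rare, finding them can cost more than using them to classify the observations. Fast clustering and low regret are then conflicting goals.

Three questions remain. We have not optimized the dependence on $\kappa$, and hence on $X$. Our upper bounds need regularity, although the lower bounds extend to every larger class. Finally, one pair of states in the hard family is separated only by incoming transitions. We do not know whether the same rate holds when every pair must satisfy Asm. 2(a).

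## Appendix A. Proof of Lemma 1

Write $\langle\cdot\rangle$ for the average over $\xi,\omega\in\{\pm1\}^n$. For $I,J\subseteq[n]$, let $\xi_I=\prod_{i\in I}\xi_i$ and $\omega_J=\prod_{j\in J}\omega_j$. We follow all Fourier coefficients of the likelihood:

$$
\Lambda_t(I,J)=\Big\langle\xi_I\omega_J\prod_{\text{picks }s\le t}(1+\theta z_s\xi_{i_s}\omega_{j_s})\Big\rangle .
$$

Thus $\Lambda_0(I,J)=\mathbb I\{I=J=\emptyset\}$ and $\Lambda=\Lambda_N(\emptyset,\emptyset)$. If row $i$ is picked at step $t$, then

$$
\Lambda_t(I,J)=\Lambda_{t-1}(I,J)+\theta z_t\Lambda_{t-1}(I\triangle\{i\},J\triangle\{j_t\}).
$$

The cross term in the square has conditional mean zero, so

$$
\mathbb E[\Lambda_t(I,J)^2|\mathcal F_{t-1}]\le\Lambda_{t-1}(I,J)^2+\frac{\theta^2}n\sum_j\Lambda_{t-1}(I\triangle\{i\},J\triangle\{j\})^2. \tag{3}
$$

We weight these squares according to the unused budgets. Let $m_t$ be $m$ minus the number of picks up to step $t$. Let $c_t(i)$ be $d$ minus the number of picks of row $i$ up to step $t$. Both are $\mathcal F_{t-1}$-measurable. With $\bar\omega=\frac1n\sum_j\omega_j$, define

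$$
F_t^I(x)=e^{\theta^4dm_tx^2}\prod_{k\in I}\big(\theta^2c_t(k)x\big),\qquad
\Phi_t=\sum_{I,J}\big\langle\omega_JF_t^I(\bar\omega)\big\rangle\,\Lambda_t(I,J)^2 .
$$

Expanding $\bar\omega^p$ shows that $\langle\omega_J\bar\omega^p\rangle\ge0$ for every $p\ge0$. Hence $\langle\omega_JF(\bar\omega)\rangle\ge0$ whenever the power series $F$ has nonnegative coefficients. In particular, all weights in $\Phi_t$ are nonnegative.

We claim that $\Phi_t$ is a supermartingale. A pass leaves it unchanged. If row $i$ is picked, apply (3), reindex the sum, and use $\frac1n\sum_j\omega_{J\triangle\{j\}}=\omega_J\bar\omega$. This gives

$$
\mathbb E[\Phi_t|\mathcal F_{t-1}]\le\sum_{I,J}\langle\omega_JG^I(\bar\omega)\rangle\Lambda_{t-1}(I,J)^2,\qquad G^I(x)=F_t^I(x)+\theta^2xF_t^{I\triangle\{i\}}(x).
$$

It suffices to show that $F_{t-1}^I-G^I$ has nonnegative coefficients.

- If $i\notin I$, this difference is $F_t^I(x)\big(e^{\theta^4dx^2}-1-\theta^4c_t(i)x^2\big)$, and $c_t(i)\le d$.
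- If $i\in I$, then $G^I(x)=\theta^2(c_t(i)+1)xF_t^{I\setminus\{i\}}(x)$. The difference is $G^I(x)(e^{\theta^4dx^2}-1)$.

This proves the claim. The weight of $(\emptyset,\emptyset)$ is at least $1$, so

$$
\mathbb E\Lambda^2\le\mathbb E\Phi_N\le\Phi_0=\langle e^{\theta^4dm\bar\omega^2}\rangle .
$$

Finally, for a standard Gaussian $g$ and $0\le2\lambda<n$,

$$
\langle e^{\lambda\bar\omega^2}\rangle=\mathbb E\cosh^n(\sqrt{2\lambda}\,g/n)\le\mathbb Ee^{\lambda g^2/n}=(1-2\lambda/n)^{-1/2}.\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

Let $\zeta=1/100$ and set

$$
m=\Big\lfloor\frac{B(N)}{\zeta(A-2)}\Big\rfloor,\qquad d_0=\lceil2N/n+\log(n/\zeta)\rceil,\qquad d=\min\{m,d_0\}.
$$

Under $\mathbb P_0$, some probe $a$ is played at most $B(N)/(A-2)$ times in expectation by time $\tau$. By Markov's inequality, it is played more than $m$ times with probability at most $\zeta$. The observations are independent and uniform under $\mathbb P_0$. By (C1) in App. H, the probability that some group is visited more than $d_0$ times in $N$ steps is also at most $\zeta$.

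Let $\tau'$ be the minimum of $\tau$ and the first $t$ such that step $t+1$ would exceed either $m$ plays of $a$ in total or $d$ plays of $a$ in one group. This is a stopping time, because $a_{t+1}$ is $\mathcal F_t$-measurable. We have shown that $\mathbb P_0(\tau'<\tau)\le2\zeta$.

Write $y_t=(i_t,u_t,v_t)$. Given $\beta$, the reward laws are the same under $\mathbb P_a$ and $\mathbb P_0$. By (2), the likelihood ratio on $\mathcal F_{\tau'}$ is therefore

$$
\Lambda=\Big\langle\prod_{t\le\tau':\,a_t=a}(1+\theta z_t\xi_{i_t}\omega_{i_{t+1}})\Big\rangle,\qquad z_t=v_tv_{t+1}\mathbb I\{b(y_t)=1,\ b(y_{t+1})=-1\}.
$$

Under $\mathbb P_0$ and given $\mathcal F_{t-1}$, the coordinates $i_{t+1},u_{t+1},v_{t+1}$ are independent and uniform. So we are in the setting of Lemma 1, with $j_t=i_{t+1}$.

We have $m\le300B(N)/A$. If the first term defines $B(N)$, then $\theta^4dm/n\le\theta^4m^2/n\le(300c_0)^2$. If the second does, then $\theta^4dm/n\le\theta^4d_0m/n\le Cc_0$. For small enough $c_0$, Lemma 1 gives

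$$
\mathbb E_0|\Lambda-1|\le(\mathbb E_0\Lambda^2-1)^{1/2}\le\zeta .
$$

The event $\mathcal E\cap\{\tau'=\tau\}$ belongs to $\mathcal F_{\tau'}$. Hence $\mathbb P_a(\mathcal E)\ge\mathbb P_0(\mathcal E)-3\zeta$, and $3\zeta<1/32$. $\blacksquare$

## Appendix C. Proofs of Theorems 1 and 3

If $Y>4n$, split $Y-4n\le3$ fixed observations into two equally likely copies each. A learner can simulate this splitting, so it does not make the problem easier. The clusters have size at least $Y/8$, and $P$ takes values in $[\frac1{4Y},\frac3Y]$, so Asm. 1 still holds. We may therefore assume $Y=4n$, with $n\ge8$.

In the hard family, $\rho^*=\frac12+\Delta$. Let $G_t=\sum_{s\le t}(\rho^*-r(y_s,a_s))$. This process is nondecreasing, and $\mathbb EG_t=\mathbb E\,\mathrm{Reg}_t$. A probe adds between $\frac12$ and $1$ to it. Any *mistake*, meaning $a_t\ne b(y_t)$, adds at least $2\Delta$. A lower bound on $\mathbb E_aG_N$ gives the same bound on the expected regret for some fixed $\beta,\xi,\omega$.

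**Proof of Theorem 1.** Take $\Delta=0$. Let $\mathcal D$ be the event that the output has four cells and that the set of senders is the union of two of them. Correct clustering implies $\mathcal D$. Under $\mathbb P_0$, the output is independent of $\beta$ and is compatible with at most six values of $\beta$. Thus $\mathbb P_0(\mathcal D)\le6\cdot2^{-n}$.

Let $\tau$ be the minimum of $N$ and the first $t$ such that step $t+1$ would be probe number $\lfloor B(N)\rfloor+1$. Apply Lemma 2 to $\mathcal E=\{\tau<N\}\cup\mathcal D^c$, which belongs to $\mathcal F_\tau$. For some probe $a$,

$$
\mathbb P_a(\tau<N)\ge1-6\cdot2^{-n}-\tfrac1{32}-\tfrac14\ge\tfrac23 .
$$

On this event $G_N\ge B(N)/2$. So $\mathbb E_aG_N\ge B(N)/3$, which is the first claim.

Since $G_N\le N$, we also get $N\ge cA\sqrt Y/\gamma^2$ and $N(N+Y\log Y)\ge cAY^2/\gamma^4$. The latter implies $N\ge cY\sqrt A/(\gamma^2\log Y)$, after decreasing $c$. $\blacksquare$

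**Information about $\beta$.** Let $\mathcal H$ be the learner's seed and its history over $N'$ steps. Let $n_a$ count the plays of $a$ in those steps. Compare each model with the model in which $\theta=\Delta=0$. Each reward contributes at most $4\Delta^2$ to the Kullback–Leibler divergence, and each transition under $a^\circ$ contributes at most $\theta^2$. By the chain rule and the independence of the $\beta_i$, under $\mathbb P_a$,

$$
\sum_iI(\beta_i;\mathcal H)\le I(\beta;\mathcal H)\le4\Delta^2N'+\theta^2\,\mathbb E_an_a . \tag{4}
$$

Under $\mathbb P_0$ the same holds without the last term.

Suppose that the right side is at most $n/8$. By Pinsker's inequality, any guess of $\beta_i$ from $\mathcal H$ is wrong with probability at least $\frac12-\sqrt{I(\beta_i;\mathcal H)/2}$. By concavity, these lower bounds average to at least $\frac14$ over $i$.

Let $\pi_t(y)$ be the action that the learner would take if $y_t$ were $y$. It is a function of the seed and the earlier history. Given those and the parameters, $y_t=y$ with probability at least $1/(8n)$. Hence

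$$
\mathbb P(a_t\ne b(y_t))\ge\frac1{8n}\sum_y\mathbb P(\pi_t(y)\ne b(y))\ge\frac18 .
$$

The number $K\le N'$ of mistakes therefore satisfies

$$
\mathbb EK\ge N'/8,\qquad\mathbb P(K\ge N'/16)\ge1/16. \tag{5}
$$

Inequality (4) also proves the remark on uniformly random actions. With $\Delta=0$, its right side is $\theta^2N'/A$. By Fano's inequality, $\mathbb P_a(\mathcal D)\ge\frac34$ requires $I(\beta;\mathcal H)\ge\frac34\log(2^n/6)-\log2\ge n/4$.

**Proof of Theorem 3.** We prove three bounds. In the first two, $n\le N'\le N$ and $\Delta=\frac18\sqrt{n/N'}$, so that $4\Delta^2N'=n/16$.

*Using the informative action.* Take $N'=N$ and fix any probe $a$. If $\mathbb E_an_a>n/(16\theta^2)$, the expected regret is at least $n/(32\theta^2)$. Otherwise (5) applies, and the expected regret is at least $2\Delta N/8$. Thus

$$
R_N^*\ge\tfrac1{32}\min\{\sqrt{nN},\ n/\theta^2\}. \tag{6}
$$

*Finding the informative action.* Put

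$$
k^*=\min\Big\{\sqrt{N/n},\ \max\Big\{\frac{c_0A}{\theta^2\sqrt n},\Big(\frac{c_0A}{2\theta^4\log n}\Big)^{1/3}\Big\}\Big\}.
$$

We show that $R^*_N\ge ck^*n$. If $k^*<1$, this follows from (6). Otherwise let $k=\lfloor k^*\rfloor$ and $N'=k^2n$. Since $k^2+\log n\le2k^2\log n$, the definition of $k^*$ gives $kn\le B(N')$.

Let $\tau$ be the minimum of $N'$ and the first $t$ with $G_t\ge kn/64$. The number of probes played by time $\tau$ is at most $2(kn/64+1)\le kn\le B(N')$. Since $2\Delta N'/16=kn/64$, inequality (5) under $\mathbb P_0$ gives $\mathbb P_0(G_\tau\ge kn/64)\ge1/16$. By Lemma 2, this event has probability at least $1/32$ under some $\mathbb P_a$. As $G$ is nondecreasing, $\mathbb E_aG_N\ge kn/2048\ge k^*n/4096$.

*Learning the hidden model.* Every Bernoulli bandit is a member of $\mathcal M$ with one hidden state and uniform emissions. The minimax regret of $A$-armed Bernoulli bandits is at least $c\sqrt{AN}$ for $N\ge A$ (Auer et al., 2002, Thm. 5.1 and its proof).

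Averaging the three bounds gives the stated inequality.

*Full rank.* Replace each hidden transition matrix $T_a$ by $(1-\zeta)T_a+\zeta I$. Its determinant is a polynomial in $\zeta$ that equals $1$ at $\zeta=1$. So it is nonzero for all sufficiently small $\zeta>0$. The transition bounds and the separation hold with slack, and neither the clusters nor $\rho^*$ change. For any fixed algorithm and $N$, the expected regret and the probability of correct clustering are continuous in $\zeta$. Letting $\zeta\to0$ proves both theorems for the restricted class. $\blacksquare$

## Appendix D. Proof of Lemma 3

The function $\psi_{S,a}=\log(p_{S,a}/\nu)$ is constant on clusters, because the emission probabilities cancel. Let $\sigma$ be its span on a cell $S'$. We first show that

$$
\frac{\sigma^2}{4\kappa^{11}}\le H(a,S,S')\le\kappa^{11}\sigma^2. \tag{7}
$$

Both $\bar p=p_{S,a}(\cdot|S')$ and $\bar\nu=\nu(\cdot|S')$ take values in $[\frac1{\kappa Y},\frac{\kappa^3}Y]$ on $S'$. Their ratio $\varphi=\bar p/\bar\nu$ lies in $[\kappa^{-4},\kappa^4]$, is constant on clusters, and has $\bar\nu$-mean $1$. With $U=\max|\varphi-1|$, this gives $\kappa^{-4}U\le\sigma\le2\kappa^4U$. The score equals $Y\sum_{y\in S'}\bar\nu(y)^2(\varphi(y)-1)^2$, which is at most $\kappa^3U^2$. Keeping only a cluster on which $U$ is attained shows that it is at least $\kappa^{-3}U^2$. This proves (7).

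Now suppose that $H(a)<\eta$ for all $a$. In the definition of $H(a)$, any two given clusters in a common cell are drawn with probability at least $\kappa^{-2}$. So for $y,y'$ in a common cell,

$$
\|Q_{y,a}-Q_{y',a}\|_1\le\sqrt{2Y}\,\|Q_{y,a}-Q_{y',a}\|_2<\kappa\sqrt{2\eta}\le\frac\gamma{8\kappa^2}. \tag{8}
$$

The same bound holds for the difference of their mean rewards and for the $\ell_1$ distance of their hidden transition rows.

Some cell $S'$ contains the clusters of two states $x\ne x'$. By (8) they fail Asm. 2(a), so they satisfy (b) for some $(x_0,a_0)$ and $(x_1,a_1)$. For $k=0,1$, let $S_k$ be the cell containing $\mathcal Y_{x_k}$. Then $p_{S_k,a_k}(y)=O(y|x_y)\bar T_k(x_y)$, where $\bar T_k$ is an average of the transition rows under $a_k$ of the states in $S_k$.

By (8) and $T\ge\kappa^{-2}$, the functions $\log\bar T_k$ and $\log T(\cdot|x_k,a_k)$ differ by at most $\gamma/8$. Substitute this into the four logarithms in (b). It follows that $\psi_{S_0,a_0}-\psi_{S_1,a_1}$ has span at least $\gamma/2$ on $S'$. One of the two functions then has span at least $\gamma/4$ there. By (7), its score is at least $\gamma^2/(64\kappa^{11})\ge\eta$. $\blacksquare$

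## Appendix E. Proof of Theorem 2

In this appendix $L=\lceil C\log(2\kappa YA/\delta)\rceil$. We analyze one round, conditionally on the past and assuming that the current partition is valid. Over all rounds we use polynomially many events in $\kappa,Y,A$, each failing with probability at most $3Ye^{-L}$. So all of them hold with probability at least $1-\delta$. The facts (C1)–(C4) are stated in App. H.

**Collision estimates.** Let $p,q$ be distributions with entries at most $\kappa^3/Y$. Let $U_1,U_2$ be independent copies of $\hat p-\hat q$, where each empirical distribution uses $k$ independent samples. Put $W=Y\,U_1^\top U_2$ and $\chi=Y\|p-q\|_2^2$. Then $\mathbb EW=\chi$.

The covariance $\Sigma$ of $U_1$ satisfies $\Sigma\preceq\mathrm{diag}(p+q)/k$. Hence $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le4\kappa^3/(Yk^2)$, and

$$
\mathbb EW^2=Y^2\|\Sigma+(p-q)(p-q)^\top\|_F^2\le8\kappa^3Y/k^2+2\chi^2. \tag{9}
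$$

To estimate $H(a)$, draw $(y,y')$ as in its definition and form $W$ from $Q_{y,a}$ and $Q_{y',a}$, with $k=d$. Every possible pair of clusters has probability at least $\kappa^{-2}$. So $\chi\le\kappa^2H(a)$, and therefore $\mathbb E\chi^2\le\kappa^2H(a)^2$.

To estimate $H(a,S,S')$, form $W$ from the two conditional distributions, with $k=\lceil\sqrt Y/\gamma^2\rceil$. A sample from $p_{S,a}$ is obtained by requesting $a$ at an independent uniform element of $S$, and similarly for $\nu$. We keep the samples that fall in $S'$. By (C1), $\kappa^2(2s+8L)$ requests yield $s$ kept samples, except with probability $e^{-L}$.

For each score $H$, use the median of means of $8L$ groups of independent copies of $W$. Take groups of size

$$
g=\big\lceil512\kappa^3\big(1+Y/(k\eta)^2\big)\big\rceil .
$$

By (9) and (C2), the estimate satisfies $|\widehat H-H|\le(H+\eta)/4$. If the partition is not exact, Lemma 3 shows that the largest estimate is at least $\eta/2$. The selected score is then at least $\eta/5$.

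**The test function.** We check that $f$ can be estimated to accuracy $\epsilon$. We also check that it has span greater than $4\kappa\epsilon$ on some cell whenever the selected score is at least $\eta/5$.

Suppose that $H(a)$ is selected. Let $\lambda=\sqrt{\eta/(10\kappa)}$, and form $\widehat Q$ from $s=\lceil64\kappa L/\lambda^2\rceil$ samples per row. The error $\widehat Q-Q$ is a sum of independent centered matrices $e_y(e_Z-Q_{y,a})^\top/s$, where $Z\sim Q_{y,a}$. Each has norm at most $\sqrt2/s$, and the two variance parameters are at most $1/s$ and $\kappa/s$. By (C3), $\|\widehat Q-Q\|\le\lambda/4$.

Let $\Pi$ be the orthogonal projection that subtracts cell means. Then $\|\Pi Q\|_F^2=H(a)/2$, and $\Pi Q$ has rank at most $\kappa$. If $H(a)\ge\eta/5$, it follows that $\|\Pi Q\|\ge\lambda$, and so

$$
\|\Pi Q\phi\|_2\ge\|\Pi\widehat Q\|-\lambda/4\ge\lambda/2 .
$$

Thus some entry of $\Pi f$ has magnitude at least $\lambda/2$. On the corresponding cell, $f$ has span at least $\lambda/2>4\kappa\epsilon$. Whatever the score, $\sqrt Y\phi(Z)$ has mean $f(y)$ and second moment at most $\kappa$. By (C2), $8L\lceil4\kappa/\epsilon^2\rceil$ fresh samples per observation estimate $f$ to accuracy $\epsilon$.

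Suppose instead that $H(a,S,S')$ is selected. If it is at least $\eta/5$, then by (7) the span of $f$ on $S'$ is at least $\sqrt{\eta/(5\kappa^{11})}>4\kappa\epsilon$. Draw $\lceil48\kappa YL/\epsilon^2\rceil$ samples from each of $p_{S,a}$ and $\nu$. By (C1), all empirical frequencies have relative error at most $\epsilon/4$. The logarithm of their ratio therefore estimates $f$ to accuracy $\epsilon$.

**Splitting.** In both cases $f$ is constant on clusters. Estimates within a cluster differ by at most $2\epsilon$, so no cluster is cut and the partition stays valid. If $f$ has span greater than $4\kappa\epsilon$ on a cell, then two consecutive values among its at most $\kappa$ values there differ by more than $4\epsilon$. That cell is cut. Each round thus refines a partition that is not exact, and $\kappa$ rounds suffice.

**Cost and time.** The scores $H(a)$ use $\widetilde O(Ad+AY/(d\gamma^4))$ requests. The other scores number at most $\kappa^2A$ and use $\widetilde O(A\sqrt Y/\gamma^2)$ requests. This is no larger, since $Ad+AY/(d\gamma^4)\ge2A\sqrt Y/\gamma^2$. Steps 2 and 3 use $\widetilde O(Y/\gamma^2)$ requests. The total is $\widetilde O(E_d)$.

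Submit the requests of each of the three steps as one batch. A random pair $(y,y')$ contains a given observation with probability at most $2/Y$, and then adds at most $4d$ requests to its queue. Every other randomly placed request goes to a given observation with probability at most $\kappa/Y$. The remaining requests are spread evenly. By (C1), all queues have length $\widetilde O(E_d/Y+d)$. By (C4), the at most $3\kappa$ batches finish within $\widetilde O(E_d+Yd)$ steps. $\blacksquare$

## Appendix F. Proof of Lemma 4

**Contraction.** By Asm. 1, every row of $P$ contains the uniform distribution with weight $1/\kappa$. So the span of $PV$ over all pairs $(y,a)$ is at most $(1-1/\kappa)\mathrm{sp}(V)$, and

$$
\mathrm{sp}(\mathcal TV-\mathcal TV')\le(1-1/\kappa)\,\mathrm{sp}(V-V'). \tag{10}
$$

Thus $\mathcal T$ has a fixed point $h$ modulo constants, which solves the optimality equation $\mathcal Th=h+\rho^*$. Comparing $h$ with $0$ in (10) gives $\mathrm{sp}(h)\le1+(1-1/\kappa)\mathrm{sp}(h)$. Hence $\mathrm{sp}(h)\le\kappa$, and all gaps lie in $[0,\kappa]$.

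We prove by induction that, at the start of every epoch,

$$
\mathrm{sp}(V-h)\le\varepsilon,\qquad\mathrm{gap}(y,\pi(y))\le2\varepsilon,\qquad\pi(y)\in\mathcal C\quad\text{for all }y. \tag{11}
$$

This holds initially. There are $\widetilde O(1)$ epochs, so $|\mathcal C|=\widetilde O(1)$. In this appendix $\widetilde O$ may always hide powers of $\log N$.

**The good event.** Fix an epoch satisfying (11). Put $q=r+PV$ and $q^*=\mathcal TV$. Both depend on $y$ only through $x_y$, whether or not $V$ does. By (11),

$$
|q^*(y)-q(y,a)-\mathrm{gap}(y,a)|\le\varepsilon. \tag{12}
$$

The samples of a trial lie in an interval of length $1+\mathrm{sp}(V)\le3\kappa$. By Hoeffding's inequality, $|\hat q_k-q(y,a)|\le b_k$ except with probability $2e^{-2L}$. Step 2 misses a given pair of cluster and action with probability at most $(1-1/\kappa)^{\kappa L}\le e^{-L}$. By (C1), it assigns at most $2\kappa LA/Y+L$ trials to a given observation, except with probability $e^{-L}$.

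We work on the event that none of these exceptions occurs and that (C4) holds for every batch. A union bound over all epochs gives this event probability at least $1-\delta$. On it, every trial returns $\ell\le q(y,a)$. Moreover, $\ell\ge q(y,a)-2\alpha$ unless $q(y,a)$ is below the threshold.

**One epoch improves the policy.** Let $q_{\mathcal C}(y)=\max_{a\in\mathcal C}q(y,a)$. After Step 1 and after each later broadcast,

$$
q_{\mathcal C}(y)-2\alpha\le w(y)\le q(y,\pi'(y))\le q_{\mathcal C}(y). \tag{13}
$$

The deficit $u=q^*-q_{\mathcal C}$ is constant on clusters and never increases during the epoch. Each cluster has a record whose action maximizes $q$ there. Its value $q^*(y)$ was not below the threshold of its trial. So this record satisfies $\ell-w(y)\ge u(y)-2\alpha$ at every selection in Step 3.

By (13), the selected record $(y,a,\ell)$ therefore satisfies

$$
q(y,a)-q_{\mathcal C}(y)\ge\ell-w(y)-2\alpha\ge\max u-4\alpha .
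$$

After $a$ is added to $\mathcal C$, the deficit at $y$ is at most $4\alpha$. If $\max u>8\alpha$, that deficit was greater than $4\alpha$ before. This can happen only once per cluster, so $\max u\le8\alpha$ after $\kappa$ selections.

At the end of the epoch we thus have $q^*-10\alpha\le w\le q^*$. By (10),

$$
\mathrm{sp}(w-h)\le(1-1/\kappa)\varepsilon+10\alpha=\big(1-\tfrac1{2\kappa}\big)\varepsilon .
$$

By (12) and (13), $\mathrm{gap}(y,\pi'(y))\le\varepsilon+10\alpha\le2(1-\frac1{2\kappa})\varepsilon$. Since $\pi'$ takes values in $\mathcal C$, this proves (11) for the next epoch.

**Cost of an epoch.** A trial uses at most $\lceil9\kappa^2L/\alpha^2\rceil=\widetilde O(\varepsilon^{-2})$ samples. If its action has gap $G\le10\varepsilon$, its total gap is $\widetilde O(1/\varepsilon)$. This covers the initial trials of $\pi$.

All later thresholds satisfy $w(y)\ge q^*(y)-4\varepsilon$, by (11) and (12). If $G>10\varepsilon$, then $w(y)-q(y,a)\ge G-5\varepsilon>G/2$. The trial stops once $2b_k\le G/2$, hence within $1+144\kappa^2L/G^2$ samples. Its total gap is again $\widetilde O(1/\varepsilon)$.

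An epoch has $\widetilde O(Y+A)$ trials, arranged in $\widetilde O(1)$ batches. Each queue has length $\widetilde O((1+A/Y)\varepsilon^{-2})$. By (C4), the epoch lasts $\widetilde O((Y+A)\varepsilon^{-2})$ steps. Each step that follows $\pi$ has gap at most $2\varepsilon$. The epoch therefore contributes $\widetilde O((Y+A)/\varepsilon)$ in total.

Every epoch has $\varepsilon\ge\sqrt{(Y+A)/N}$. After the last epoch, each step has gap at most $2\sqrt{(Y+A)/N}$. Summing proves the lemma. $\blacksquare$

## Appendix G. Proofs of Theorem 4 and Corollary 1

By the definition of the gaps,

$$
\mathrm{Reg}_N=\sum_{t\le N}\mathrm{gap}(y_t,a_t)+h(y_{N+1})-h(y_1)+\sum_{t\le N}\big[r(y_t,a_t)+Ph(y_t,a_t)-r_t-h(y_{t+1})\big]. \tag{14}
$$

The last sum is a martingale with increments bounded by $1+\kappa$. By Azuma's inequality it is $\widetilde O(\sqrt N)$, except with probability $\delta/4$.

For the chosen $d$ we have $E_d\le3\Gamma$, $Y^2d\le2\Gamma^2$, $Ad\le2\Gamma$ and $Y+A\le\Gamma$. Hence

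$$
(Y+A)N_0=\widetilde O\big((Y+A)\Gamma+Y^2d+YAd\big)=\widetilde O(\Gamma^2).
$$

Apply (14) at time $\min\{N,N_0\}$. The steps chosen by Alg. 1 contribute $\widetilde O(E_d)$, by Thm. 2. The other steps and the martingale contribute $\widetilde O(\sqrt{(Y+A)N_0})$, by Lemma 4. Both terms are $\widetilde O(\Gamma)$.

If clustering succeeds, UCRL2 then runs on the hidden MDP. With probability at least $1-\delta/4$, its regret over $N'>1$ steps is at most $34D_{\mathcal X}X\sqrt{AN'\log(4N'/\delta)}$ (Jaksch et al., 2010, Thm. 2). A union bound proves Thm. 4.

For Cor. 1, take $\delta=1/N$. Since $D_{\mathcal X}X\le\kappa^3$, Thm. 4 gives $R_N^*=\widetilde O(\sqrt{AN}+\Gamma)$. Running Alg. 2 alone gives $R^*_N=\widetilde O(\sqrt{AN}+\sqrt{YN})$, by Lemma 4 and (14). The smaller of these two bounds matches Thm. 3. $\blacksquare$

## Appendix H. Concentration Inequalities

**(C1) Chernoff bounds.** Let $S$ be a sum of independent indicators with mean $\mu$. Then $\mathbb P(S\ge2\mu+L)\le e^{-L}$ and $\mathbb P(S\le\mu/2)\le e^{-\mu/8}$. For $0<t\le1$, $\mathbb P(|S-\mu|\ge t\mu)\le2e^{-\mu t^2/3}$.

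**(C2) Median of means.** Take $8L$ groups of $g$ independent copies of a variable with variance at most $\sigma^2$. With probability at least $1-e^{-L}$, the median of the group means is within $2\sigma/\sqrt g$ of the mean. This follows from Chebyshev's inequality in each group and Hoeffding's inequality across groups.

**(C3) Matrix Bernstein inequality** (Tropp, 2012, Thm. 1.6). Let $Z_k$ be independent centered $d_1\times d_2$ matrices with $\|Z_k\|\le b$. Suppose that $\|\sum_k\mathbb EZ_kZ_k^\top\|$ and $\|\sum_k\mathbb EZ_k^\top Z_k\|$ are at most $\sigma^2$. Then

$$
\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
$$

**(C4) Serving requests.** Suppose that a batch places at most $k$ requests at each observation and is served on the steps of one parity. Whatever is played on other steps, the outcomes can be treated as independent draws from the requested laws. Under Asm. 1, the batch finishes within $2\kappa Y(2k+8L)+2$ steps, except with probability $Ye^{-L}$.

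*Proof.* The decision to serve a request precedes its outcome. We may therefore draw an independent outcome for every potential request in advance and reveal it when the request is served. This does not change the law of the interaction.

Given the past, each observation occurs at each step $t\ge2$ with probability at least $1/(\kappa Y)$. Over $\kappa Y(2k+8L)$ steps of the given parity, its number of occurrences stochastically dominates a binomial variable with mean $2k+8L$. Apply (C1) and a union bound over observations. $\blacksquare$
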